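# Global Convergence of the Tits–Zhou Interior Point Algorithm for Linear and Convex Quadratic Programming without Nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tits and Zhou proposed an interior point algorithm for linear programming (LP) and convex quadratic programming (CQP) that solves one linear system per iteration and has no barrier parameter. Their convergence proof requires linearly independent active constraints and a bounded solution set. We remove both assumptions without changing the algorithm: provided its linear systems are nonsingular, it converges from every strictly feasible point to a solution, whenever one exists. If its cap on the multiplier estimates is large enough, convergence is Q-quadratic as soon as some limit point of the primal-dual sequence is a strictly complementary KKT pair. With one additional test, it suffices that such a pair exist, as it does for every solvable LP. Neither the primal nor the dual solution need be unique.

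**Keywords:** Linear programming, quadratic programming, degeneracy, affine scaling, global convergence, quadratic convergence.

## 1 Introduction

In 1993, Tits and Zhou [1] specialized to LP and CQP an interior point iteration due to Herskovits [2,3]. Their algorithm applies Newton's method to the equalities in the KKT conditions and shortens the step to remain strictly feasible. It resets the multiplier estimates when one of them is too negative. They proved that the iterates approach the solution set if that set is nonempty and bounded and the active constraints are linearly independent at every feasible point. Adding second order sufficiency and strict complementarity, they obtained a Q-quadratic rate.

The analyses of the constraint-reduced methods that grew out of [1] retain such assumptions [4–6], although in [6] independence is required only at stationary points. Laiu and Tits later reported that they had been unable to dispense with it [7, footnote 7].

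Degeneracy is a real obstacle for methods without centering. Dikin's affine scaling method solves degenerate LPs when each step goes a fixed fraction, at most 2/3, of the way to the boundary [8], but it can fail with the fraction 0.999 [9]. Other powers of the scaling matrix are studied in [10], also with restricted steps. For degenerate CQP, convergence is known for versions that minimize the objective over an ellipsoid of restricted radius [11,12]. In the algorithm of [1], by contrast, the fraction can tend to one, and the scaling depends on earlier iterations.

Fast convergence without uniqueness of the solution has been obtained by other means. Ye and Anstreicher [13] proved quadratic convergence of a predictor-corrector method when a strictly complementary solution exists. Under that assumption, primal-dual affine scaling methods attain any Q-order below two [14] and Q-order two [15], with steps chosen to control the distance from the central path. Higher order methods, which solve several systems per iteration, do not need strict complementarity [15]. For LP, a variant of Dikin's method is two-step superlinearly convergent [16].

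In this paper we assume a strictly feasible starting point and the rank condition without which the algorithm of [1] is undefined. We prove the following.

(i) If the problem has a solution, the iterates of the *unmodified* algorithm have finite total length and converge to a solution. Otherwise the objective tends to $-\infty$ (Theorem 3.5).

(ii) Suppose, as in [1], that no optimal multiplier exceeds the cap on the estimates. Then the unmodified algorithm converges Q-quadratically whenever a limit point of its primal-dual sequence is a strictly complementary KKT pair (Theorem 3.8).

(iii) Under the same condition on the cap, and with one more reset test, the mere existence of a strictly complementary KKT pair gives Q-quadratic convergence (Theorem 3.10).

These results need no linear independence, second order sufficiency, boundedness, or proximity to the central path. The main new tool is Lemma 3.3, which shows that during an unending run of resets the multiplier estimates converge, however close to the boundary the steps go. The longer proofs are collected in the appendix.

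## 2 Problem Definition and Algorithm Statement

The problem is

$$(P)\qquad \text{minimize } f(x)=\tfrac12\langle x,Hx\rangle+\langle c,x\rangle\quad\text{s.t.}\quad s(x):=b-Ax\ge0,$$

where $H$ is symmetric positive semidefinite and $A\in\mathbb R^{m\times n}$ has rows $a_i$, $i\in I=\{1,\dots,m\}$. Norms are Euclidean. An index set used as a subscript selects components or rows.

A *KKT pair* is a pair $(x,\lambda)$ such that

$$\nabla f(x)+A^T\lambda=0,\qquad s(x)\ge0,\qquad\lambda\ge0,\qquad\langle\lambda,s(x)\rangle=0.$$

It is *strictly complementary* if $s(x)+\lambda>0$. For two KKT pairs $(x,\lambda)$ and $(x',\lambda')$ we have $\langle x-x',H(x-x')\rangle=-\langle\lambda,s(x')\rangle-\langle\lambda',s(x)\rangle$. Hence

$$Hx=Hx',\qquad A^T\lambda=A^T\lambda',\qquad\langle\lambda,s(x')\rangle=0.\tag{1}$$

The KKT pairs therefore form a product $S^*\times\Lambda^*$, where $S^*$ is the solution set. We shall use the two Lipschitz functions

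$$R(x,\mu)=\|\nabla f(x)+A^T\mu\|+\|\min\{s(x),\mu\}\|,\qquad \sigma(x,\mu)=\min\Big\{1,\ \min_i\,(s_i(x)+\mu_i)\Big\},$$

where the minimum in $R$ is componentwise. The zeros of $R$ are the KKT pairs.

Two assumptions are in force everywhere below.

**Assumption A1.** There is an $x$ with $s(x)>0$.

**Assumption A2.** $\ker H\cap\ker A=\{0\}$.

**Algorithm A($\kappa$).**

*Parameters.* $\beta\in(0,1)$, $\bar\mu>0$, $\kappa\ge0$.

*Data.* $x^0$ with $s(x^0)>0$, and $\mu^0\in\mathbb R^m$ with $\mu^0>0$.

For $k=0,1,\dots$, with $s^k=s(x^k)$, perform the following steps.

*Step 1. Direction.* Obtain $(d^k,\lambda^k)$ from

$$Hd^k+A^T\lambda^k=-\nabla f(x^k),\qquad \mu_i^k\,a_id^k=s_i^k\lambda_i^k\quad(i\in I).\tag{2}$$

Stop if $d^k=0$.

*Step 2. Primal update.* Let $\bar t^k=\min\{s_i^k/a_id^k: a_id^k>0\}$, with $\min\emptyset=\infty$, and put

$$t^k=\min\{\max\{\beta\bar t^k,\ \bar t^k-\|d^k\|\},\ 1\},\qquad x^{k+1}=x^k+t^kd^k.\tag{3}$$

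*Step 3. Multiplier update.* Let

$$\hat\mu_i^{k+1}=\min\{\max\{\lambda_i^k,\|d^k\|^2\},\ \bar\mu\}\quad(i\in I).\tag{4}$$

If

$$\min_i\,(\lambda_i^k+s_i^k)\le0\qquad\text{or}\qquad\sigma(x^{k+1},\hat\mu^{k+1})\le\kappa\,R(x^{k+1},\hat\mu^{k+1})^{1/2},\tag{5}$$

put $\mu^{k+1}=\mu^0$ and call iteration $k$ a *reset*. Otherwise put $\mu^{k+1}=\hat\mu^{k+1}$. □

Since $0<t^k<\bar t^k$, the vectors $s^k$ and $\mu^k$ remain positive.

**Remark 1.** For $\kappa=0$ the second condition in (5) never holds. Algorithm A(0) is exactly Algorithm A of [1].

With $W_k=\operatorname{diag}(\mu_i^k/s_i^k)$, system (2) reads

$$(H+A^TW_kA)d^k=-\nabla f(x^k),\qquad\lambda^k=W_kAd^k.\tag{6}$$

Thus Assumption A2 is necessary and sufficient for Step 1 to be well defined. It also follows from (2) that

$$s_i^{k+1}=s_i^k\,(1-t^k\lambda_i^k/\mu_i^k),\qquad \bar t^k=\min\{\mu_i^k/\lambda_i^k:\lambda_i^k>0\}.\tag{7}$$

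The following known bound takes the place of nonsingularity of the limiting Jacobian.

**Lemma 2.1.** There is a $\chi$ such that, for every positive diagonal $W$, the matrix $Q=H+A^TWA$ satisfies $\|Q^{-1}A^TW\|=\|WAQ^{-1}\|\le\chi$.

*Proof.* By a theorem of Dikin, Stewart and Todd [17–19], if $M$ has full column rank, then $(M^TDM)^{-1}M^TD$ is bounded uniformly over positive diagonal matrices $D$. Take $M=\begin{bmatrix}A\\H^{1/2}\end{bmatrix}$ and $D=\operatorname{diag}(W,I_n)$. □

## 3 Convergence Analysis

If the algorithm stops, then $\nabla f(x^k)=0$ and $x^k$ is optimal. From now on we consider infinite runs. The letter $C$ denotes positive constants, independent of $k$, whose value may change from line to line.

### 3.1 Global Convergence

We begin with a bound on the length of the trajectory that is valid for arbitrary weights. For $H=0$ it is essentially due to Tseng and Luo [20]. The proof, given in the appendix, uses an induction on sets of directions in the spirit of work on products of projections [21,22].

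**Proposition 3.1.** Let $x^{k+1}=x^k+t^kd^k$, where $t^k\in(0,1]$, $d^k=-(H+A^TW_kA)^{-1}\nabla f(x^k)$, and the $W_k$ are any positive diagonal matrices. Then $f(x^k)$ is nonincreasing and, for every $N$,

$$\sum_{k<N}\|x^{k+1}-x^k\|\le C\big(\Delta+\sqrt\Delta\big),\qquad\Delta=f(x^0)-f(x^N),$$

where $C$ depends only on $H$, $A$ and $c$. □

**Lemma 3.2.** Suppose that $\{f(x^k)\}$ is bounded below. Then $\{x^k\}$ converges to a feasible point $x^*$, $\{\lambda^k\}$ is bounded, and one of the following holds.

(a) There is an infinite set $K$ of nonreset iterations on which $d^k\to0$ and $\lambda^k\to\lambda^*$, where $(x^*,\lambda^*)$ is a KKT pair.

(b) All but finitely many iterations are resets, $\inf_kt^k>0$, and $\sum_k\|d^k\|<\infty$.

*Proof.* Proposition 3.1 gives $\sum t^k\|d^k\|<\infty$, hence convergence. By (6) and Lemma 2.1, $\|\lambda^k\|\le\chi\|\nabla f(x^k)\|$. The sequence $\{\mu^k\}$ is bounded by construction.

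Suppose that $\|d^k\|$ is not bounded away from zero over the nonreset iterations. Choose an infinite set $K$ of them on which $d^k\to0$ and $\lambda^k$ converges, say to $\lambda^*$. By (2), $\nabla f(x^*)+A^T\lambda^*=0$ and $\lambda_i^*s_i(x^*)=0$ for all $i$. Since (5) fails on $K$, we have $\lambda^*+s(x^*)\ge0$. Thus $\lambda^*\ge0$, and (a) holds.

Otherwise, Step 3 keeps every $\mu_i^k$ bounded away from zero. By (3) and (7), $\inf t^k>0$, so $\sum\|d^k\|<\infty$. In particular $d^k\to0$, and there can be only finitely many nonreset iterations. □

Case (b) is the difficult one. There $A^T\lambda^k$ converges, but without linear independence this does not by itself make $\lambda^k$ converge. The next lemma, proved in the appendix, fills the gap.

**Lemma 3.3.** Let $B\in\mathbb R^{q\times n}$. Suppose that the vectors $z^k>0$ lie in the range of $B$, that $\{r^k\}\subset\mathbb R^q$ is bounded, and that

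$$z_i^{k+1}=z_i^k(1-t^kr_i^k),\qquad i=1,\dots,q,$$

where $0<\underline t\le t^k\le1$. If $\{B^Tr^k\}$ converges, then so does $\{r^k\}$. □

The factors $1-t^kr_i^k$ may be arbitrarily close to zero. This is why no bound on the step fraction is needed.

**Lemma 3.4.** In case (b), $\{\lambda^k\}$ converges to some $\lambda^*$, and $(x^*,\lambda^*)$ is a KKT pair.

*Proof.* We have $\mu^k=\mu^0$ for large $k$. Let $J=\{i:s_i(x^*)=0\}$. For $i\notin J$, (2) gives $\lambda_i^k\to0$. Hence $A_J^T\lambda_J^k\to-\nabla f(x^*)$. If $J\neq\emptyset$, put

$$z_i^k=\mu_i^0s_i^k,\qquad r_i^k=\lambda_i^k/\mu_i^0\quad(i\in J),\qquad B=\operatorname{diag}(\mu_J^0)A_J.$$

Then $z^k=B(x^*-x^k)$ and $B^Tr^k=A_J^T\lambda_J^k$. By (7), Lemma 3.3 applies to the tails of these sequences.

Thus $\lambda^k\to\lambda^*$, where $\nabla f(x^*)+A^T\lambda^*=0$ and $\lambda_i^*=0$ for $i\notin J$. If $\lambda_i^*<0$ for some $i\in J$, then by (7) the positive sequence $s_i^k$ is eventually increasing. This contradicts $s_i^k\to0$. □

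**Theorem 3.5.** Under Assumptions A1 and A2, the following holds for all parameters and data, and in particular for $\kappa=0$.

(i) If $S^*\neq\emptyset$, then $\sum_k\|x^{k+1}-x^k\|<\infty$, $\{x^k\}$ converges to a point $x^*\in S^*$, and a subsequence of $\{\lambda^k\}$ converges to a point of $\Lambda^*$.

(ii) If $S^*=\emptyset$, then $f(x^k)\to-\infty$.

*Proof.* The sequence $\{f(x^k)\}$ is nonincreasing. If it is bounded below, Proposition 3.1 and Lemmas 3.2 and 3.4 give all the conclusions of (i), and in particular $S^*\ne\emptyset$. It is certainly bounded below when $S^*\neq\emptyset$. Both claims follow. □

### 3.2 Local Rate of Convergence

As in [1], the cap must not exclude the optimal multipliers.

**Assumption A3.** $S^*\neq\emptyset$, and $\lambda_i\le\bar\mu$ for all $\lambda\in\Lambda^*$ and $i\in I$.

For a solvable problem this holds once $\bar\mu$ is large enough. Indeed, every $\lambda\in\Lambda^*$ satisfies $\langle\lambda,s^0\rangle=\langle\nabla f(x^*),x^0-x^*\rangle$, so $\Lambda^*$ is bounded.

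Part (i) of the next lemma is a standard error bound. Part (ii) bounds the Newton step even when the Jacobian is singular at every solution. The proof is in the appendix.

**Lemma 3.6.** There are $\bar R,C>0$, depending only on (P), with the following properties.

(i) Let $R(x,\mu)\le\bar R$ and $J=\{i:s_i(x)\le\mu_i\}$. Then some KKT pair $(\tilde x,\tilde\lambda)$ within distance $CR(x,\mu)$ of $(x,\mu)$ has $s_i(\tilde x)=0$ for $i\in J$ and $\tilde\lambda_i=0$ for $i\notin J$.

(ii) If $R(x^k,\mu^k)\le\bar R$, then $\|d^k\|+\|\lambda^k-\mu^k\|\le CR(x^k,\mu^k)$. □

Write $R_k=R(x^k,\mu^k)$ and $\sigma_k=\sigma(x^k,\mu^k)$.

**Proposition 3.7.** Under Assumptions A1–A3 there is an $\epsilon>0$ with the following property. If for some $k$

$$R_k\le\epsilon\sigma_k\qquad\text{and}\qquad\kappa R_k^{1/2}<\sigma_k,\tag{8}$$

then no iteration $j\ge k$ is a reset, and $\{(x^j,\mu^j)\}$ converges Q-quadratically to a strictly complementary KKT pair.

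*Proof.* Put $\theta_k=R_k/\sigma_k$, so that $R_k\le\theta_k\le\epsilon$. The constants below do not depend on $\epsilon$, which is taken small. Let $r_i=\lambda_i^k/\mu_i^k=a_id^k/s_i^k$ and $y=x^k+d^k$. Then $s_i(y)=s_i^k(1-r_i)$ and $\nabla f(y)+A^T\lambda^k=0$. Lemma 3.6(ii) gives the following estimates.

If $s_i^k\le\mu_i^k$, then $\mu_i^k\ge\sigma_k/2$ and $s_i^k\le R_k$. Hence $|1-r_i|\le C\theta_k$, $|s_i(y)|\le C\theta_kR_k$ and $\lambda_i^k>0$.

If $s_i^k>\mu_i^k$, then $s_i^k\ge\sigma_k/2$ and $\mu_i^k\le R_k$. Hence $|r_i|\le C\theta_k$, $|\lambda_i^k|\le C\theta_kR_k$ and $s_i(y)>0$.

It follows that $R(y,\lambda^k)\le C\theta_kR_k$. By Lemma 3.6(i), some $\tilde\lambda\in\Lambda^*$ lies within $C\theta_kR_k$ of $\lambda^k$. Since $0\le\tilde\lambda_i\le\bar\mu$, (4) gives

$$|\hat\mu_i^{k+1}-\tilde\lambda_i|\le|\lambda_i^k-\tilde\lambda_i|+\|d^k\|^2\le C\theta_kR_k.$$

Also $\bar t^k\ge1-C\theta_k$ by (7), so $1-t^k\le C\theta_k$ by (3). Therefore $(x^{k+1},\hat\mu^{k+1})$ lies within $C\theta_kR_k$ of $(y,\lambda^k)$, and within $CR_k$ of $(x^k,\mu^k)$. Since $R$ and $\sigma$ are Lipschitz, there is a constant $C_1$ with

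$$R(x^{k+1},\hat\mu^{k+1})\le C_1\theta_kR_k,\qquad \min\Big\{\sigma(x^{k+1},\hat\mu^{k+1}),\ \min_i(\lambda_i^k+s_i^k)\Big\}\ge(1-C_1\theta_k)\sigma_k.$$

Let $C_1\epsilon\le1/4$. Then both conditions in (5) fail, $R_{k+1}\le R_k/4$, $\theta_{k+1}\le\theta_k/3$, and (8) holds at $k+1$. By induction the same is true at all $j\ge k$. Moreover,

$$\sigma_j\ge\sigma_k\Big(1-C_1\sum_{l\ge k}\theta_l\Big)\ge\sigma_k/2,\qquad R_{j+1}\le(2C_1/\sigma_k)R_j^2.$$

The points $w^j=(x^j,\mu^j)$ satisfy $\|w^{j+1}-w^j\|\le CR_j$. They therefore converge to a point $w^*$ with $R(w^*)=0$, $\sigma(w^*)>0$ and $\|w^j-w^*\|\le CR_j$. Conversely, $R_j\le C\|w^j-w^*\|$ by Lipschitz continuity. Hence

$$\|w^{j+1}-w^*\|\le(C/\sigma_k)\,\|w^j-w^*\|^2\qquad(j\ge k).\qquad\square$$

**Theorem 3.8.** Let Assumptions A1–A3 hold and let $\kappa\ge0$. If some limit point of $\{(x^k,\mu^k)\}$ is a strictly complementary KKT pair, then the whole sequence converges to it Q-quadratically. This is the case, in particular, if $\Lambda^*=\{\lambda^*\}$ and $s(x^*)+\lambda^*>0$, where $x^*=\lim x^k$.

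*Proof.* Condition (8) holds near a strictly complementary KKT pair, which gives the first claim.

For the second, note that in case (a) of Lemma 3.2, (4) and Assumption A3 give

$$(x^{k+1},\mu^{k+1})\to(x^*,\lambda^*)\quad\text{on }K.\tag{9}$$

In case (b), Lemma 3.4 gives $\lambda^k\to\lambda^*$, and so $\hat\mu^{k+1}\to\lambda^*$. If $(x^*,\lambda^*)$ were strictly complementary, both conditions in (5) would fail for large $k$, contrary to (b). Thus, whether or not $\Lambda^*$ is a singleton,

$$\text{in case (b), }(x^*,\lambda^*)\text{ is not strictly complementary.}\tag{10}$$

Under the hypothesis of the second claim, case (a) must therefore hold, and (9) supplies the required limit point. □

Theorem 3.8 contains [1, Theorem 3.11]. To replace its hypothesis on the limit by one on the problem, we show in the appendix that an unending run of resets produces a maximally complementary pair.

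**Proposition 3.9.** In case (b), every KKT pair $(\hat x,\hat\lambda)$ satisfies

$$\hat\lambda_i>0\ \Rightarrow\ \lambda_i^*>0,\qquad s_i(\hat x)>0\ \Rightarrow\ s_i(x^*)>0.\qquad\square$$

**Theorem 3.10.** Let Assumptions A1–A3 hold and let $\kappa>0$. Suppose that (P) has a strictly complementary KKT pair, which is automatic if $H=0$. Then, for all data $(x^0,\mu^0)$, the sequence $\{(x^k,\mu^k)\}$ converges Q-quadratically to a strictly complementary KKT pair.

*Proof.* Every solvable LP has a strictly complementary KKT pair, by the Goldman–Tucker theorem [23].

In case (b), Proposition 3.9 would make $(x^*,\lambda^*)$ strictly complementary, contradicting (10). So case (a) holds, and $R_{k+1}\to0$ on $K$ by (9). The iterations in $K$ are not resets, so $\sigma_{k+1}>\kappa R_{k+1}^{1/2}$ for $k\in K$. Consequently

$$R_{k+1}/\sigma_{k+1}\le R_{k+1}^{1/2}/\kappa\to0\quad\text{on }K,$$

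and Proposition 3.7 applies. □

**Remark 2.** Strict complementarity cannot be omitted, as is also known for other first order interior point methods [24]. Consider minimizing $x^2/2$ subject to $x\ge0$. Here

$$\lambda^k=x^k+d^k=\frac{x^k\mu^k}{x^k+\mu^k}\ge\tfrac12\min\{x^k,\mu^k\},$$

and $\min\{x^{k+1},\mu^{k+1}\}\ge\lambda^k$ for large $k$. Hence $2^kx^k$ is bounded away from zero, whatever the value of $\kappa$.

## 4 Discussion

The algorithm of Tits and Zhou converges to a solution of every solvable CQP on which it can be run. Its reset rule was introduced in [1] to prevent oscillation between stationary points, and it turns out to cope with degeneracy as well. Applied somewhat more often, and with a large enough cap, it also yields a Q-quadratic rate whenever a strictly complementary solution exists.

We do not know whether Theorem 3.10 holds for $\kappa=0$. The additional test has a cost on problems with no strictly complementary solution. Under Assumption A3, the proof of Theorem 3.10 shows that case (b) then occurs, and by (7) some slack converges sublinearly. We claim no polynomial bound. Finally, the methods of [4–6] update the multipliers without resets, and our theorems do not cover them.

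## 5 Appendix: Proof of Some Results

### Proof of Proposition 3.1

Let $M$ be the matrix in the proof of Lemma 2.1. For each closed orthant $O$ of $\mathbb R^{m+n}$, the polyhedral cone $\{d:Md\in O\}$ is generated by finitely many unit vectors. Let $\mathcal G$ be the finite set of all these generators.

Write $t^kd^k$ as a nonnegative combination of the generators of one cone containing it, and put $x(k+\theta)=x^k+\theta t^kd^k$ for $0\le\theta<1$. Then

$$x'(\tau)=\sum_{g\in\mathcal G}\alpha_g(\tau)\,g,$$

with each $\alpha_g\ge0$ constant on $[k,k+1)$. Let $\ell_g(\tau)=\langle g,\nabla f(x(\tau))\rangle$. We have

$$\nabla f(x(k+\theta))=-M^TDMd^k,\qquad D=\operatorname{diag}\big(W_k,(1-\theta t^k)I_n\big).$$

Generators $g,\tilde g$ of the same cone satisfy $\langle Mg,DM\tilde g\rangle\ge0$, with strict inequality if $g=\tilde g$. Therefore

$$\alpha_g(\tau)>0\ \Rightarrow\ \ell_g(\tau)<0.\tag{11}$$

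In particular $\frac{d}{d\tau}f(x(\tau))=-\sum_g\alpha_g|\ell_g|\le0$.

For $F\subset\mathcal G$ and a compact interval $T$, define

$$e_F=\sum_{g\in F}\alpha_g|\ell_g|,\qquad E_F=\int_Te_F,\qquad P_F=\int_T\sum_{g\notin F}\alpha_g,\qquad L=\int_T\sum_{g\in\mathcal G}\alpha_g.$$

We prove by induction on $|F|$ that, for all $T$,

$$L\le C_F\big(E_F+\sqrt{E_F}+P_F\big),\tag{12}$$

where $C_F$ depends only on $F$ and on $H,A,c$. The case $F=\mathcal G$, $T=[0,N]$ gives the proposition, and the case $F=\emptyset$ is trivial.

Let $F\ne\emptyset$ and drop the subscript $F$ from $e,E,P$. Put

$$\rho(\tau)=\max_{g\in F}|\ell_g(\tau)|,\qquad Z=\int_Te/\rho,$$

with the convention $0/0=0$.

*Step 1: $Z\le C(E+\sqrt E+P)$.* Let $G$ be the matrix whose columns are the elements of $F$. Put $\ell=G^T\nabla f(x(\tau))$ and $\Gamma=G^THG$. For $\xi\in\ker\Gamma$ we have $HG\xi=0$, so $\langle\xi,\ell\rangle=\langle c,G\xi\rangle$. If this constant is nonzero for some such $\xi$, then $\rho$ is bounded away from zero and $Z\le CE$.

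Otherwise $\ell$ always lies in the range of $\Gamma$. The Lipschitz function $\psi=\langle\ell,\Gamma^\dagger\ell\rangle^{1/2}$, where $\Gamma^\dagger$ is the pseudoinverse, is then bounded above and below by positive multiples of $\rho$. With $p=\sum_{g\notin F}\alpha_gg$ we have $\ell'=\Gamma\alpha_F+G^THp$. By (11), $\langle\ell,\alpha_F\rangle=-e$. Hence, almost everywhere,

$$\psi'\le-e/\psi+C\|p\|.$$

This includes the set where $\psi=0$, on which $e=0$ and $\psi'=0$ almost everywhere.

Let $h(\tau)$ be the integral of $e/\psi$ from $\tau$ to the right endpoint of $T$, and let $h_0$ be its value at the left endpoint. Integrating the last inequality and using $\psi\ge0$ gives $\psi(\tau)\ge h(\tau)-CP$. Thus

$$E=\int_T\psi\,(-h')\ge\int_T(h-CP)(-h')=\tfrac12h_0^2-CPh_0.$$

So $h_0\le\sqrt{2E}+2CP$. Since $Z\le Ch_0$, Step 1 is complete.

*Step 2: $L\le C(E+\sqrt E+P+Z)$.* Fix $\varepsilon>0$ and let $\delta=1/(2\|H\|+1)$. We select consecutive subintervals of $T$. Each starts at the first remaining time at which $\rho\ge\varepsilon$; let $\rho_0$ be the value of $\rho$ there. It ends when its own $L$ reaches $\delta\rho_0$, in which case we call it *complete*, or else at the end of $T$. There are finitely many subintervals, and all but possibly the last are complete.

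Consider one of them, and let $L,E,P,Z$ refer to it for the moment. On it each $\ell_g$ differs from its initial value by at most $\|H\|\delta\rho_0\le\rho_0/2$. Let $g_0\in F$ attain the maximum $\rho_0$ at the start. Then $|\ell_{g_0}|\ge\rho_0/2$ and $\rho\le3\rho_0/2$ throughout, so

$$\int\alpha_{g_0}\le3Z,\qquad E\le\tfrac32\rho_0Z.$$

The induction hypothesis for $F\setminus\{g_0\}$ gives

$$L\le C_2\big(E+\sqrt E+P+3Z\big),\qquad C_2=\max_{g\in F}C_{F\setminus\{g\}}.\tag{13}$$

If the subinterval is complete, then $\rho_0=L/\delta$, and

$$\sqrt E\le\Big(\frac{3LZ}{2\delta}\Big)^{1/2}\le\frac{L}{2C_2}+\frac{3C_2}{4\delta}Z.$$

Substituting in (13) gives $L\le C(E+P+Z)$.

Add these bounds over the complete subintervals, and use (13) for the incomplete one, if any. Outside the subintervals $\rho<\varepsilon$. For the whole of $T$ we obtain

$$L\le C\big(E+\sqrt E+P+Z\big)+\int_{T\cap\{\rho<\varepsilon\}}\sum_{g\in F}\alpha_g,$$

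with $C$ independent of $\varepsilon$. By (11) the last integrand vanishes where $\rho=0$, so the integral tends to zero with $\varepsilon$. This proves Step 2. Together, the two steps give (12). □

### Proof of Lemma 3.3

After normalization the recursion is a discrete replicator equation; see [25] for the connection of such equations with affine scaling. Relation (17) below is a perturbed form of the classical identity between the change in a mean and a variance for these equations [26]. We apply it to the components of $z^k$ in decreasing order of size, allowing that order to change infinitely often.

Let $\pi_k$ be a permutation with $z^k_{\pi_k(1)}\ge\dots\ge z^k_{\pi_k(q)}$. We show by induction on $j=0,\dots,q$ that there are numbers $\tau_1,\dots,\tau_j$ with

$$r^k_{\pi_k(l)}\to\tau_l\quad\text{and}\quad r^k_{\pi_{k+1}(l)}\to\tau_l,\qquad l=1,\dots,j.\tag{14}$$

Let $U_k=\{\pi_k(1),\dots,\pi_k(j)\}$ and let $V_k$ be its complement. Then (14) implies

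$$(r^{k+1}-r^k)_{U_{k+1}}\to0.\tag{15}$$

For $j=q$ this says that $r^{k+1}-r^k\to0$, while by (14) every limit point of $\{r^k\}$ is one of the finitely many rearrangements of $(\tau_1,\dots,\tau_q)$. A bounded sequence with these two properties converges.

For $j=0$ there is nothing to prove. Assume (14) for some $j<q$, and let $k$ be large.

*Step 1: Matching $V_k$ with $V_{k+1}$.* Label each $i\in U_k\cup U_{k+1}$ with the value among $\tau_1,\dots,\tau_j$ nearest to $r_i^k$. By (14), each label occurs equally often in $U_k$ and in $U_{k+1}$. It therefore occurs equally often in $U_{k+1}\setminus U_k=V_k\setminus V_{k+1}$ and in $U_k\setminus U_{k+1}=V_{k+1}\setminus V_k$. Matching equal labels gives a bijection $\phi_k:V_k\to V_{k+1}$, equal to the identity on $V_k\cap V_{k+1}$, such that

$$\max_{i\in V_k}|r^k_{\phi_k(i)}-r_i^k|\to0.$$

For $i\in V_k$, define $\tilde r_i^k$ by

$$z^{k+1}_{\phi_k(i)}=z_i^k(1-t^k\tilde r_i^k).$$

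If $\phi_k(i)=i$, then $\tilde r_i^k=r_i^k$. If $l=\phi_k(i)\ne i$, then $l\in U_k$ and $i\in U_{k+1}$, so $z_l^k\ge z_i^k$ and $z_l^{k+1}\le z_i^{k+1}$. Since $1-t^kr_l^k>0$,

$$z_i^k(1-t^kr_l^k)\le z_l^{k+1}\le z_i^k(1-t^kr_i^k),$$

that is, $r_i^k\le\tilde r_i^k\le r_l^k$. Hence, uniformly in $i\in V_k$,

$$\tilde r_i^k-r_i^k\to0,\qquad\tilde r_i^k-r^k_{\phi_k(i)}\to0.\tag{16}$$

*Step 2: An almost decreasing mean.* For $i\in V_k$ let $p_i^k=z_i^k/\sum_{l\in V_k}z_l^k$. With sums over $V_k$, put

$$\eta_k=\sum p_i^kr_i^k,\qquad\tilde\eta_k=\sum p_i^k\tilde r_i^k,\qquad v_k=\sum p_i^k(\tilde r_i^k-\tilde\eta_k)^2,\qquad\gamma_k=\frac{t^k}{1-t^k\tilde\eta_k}.$$

The denominator of $\gamma_k$ is a bounded average of positive numbers, so $\inf\gamma_k>0$. By the definition of $\tilde r^k$,

$$p^{k+1}_{\phi_k(i)}=p_i^k\big(1-\gamma_k(\tilde r_i^k-\tilde\eta_k)\big).$$

Write $V=V_{k+1}$. The bounded vector $p^{k+1}$ lies in the range of $B_V$, and there are only finitely many possible sets $V$. Thus $p^{k+1}=B_V\xi^k$ with $\{\xi^k\}$ bounded. By (15) and the convergence of $B^Tr^k$, we have $B_V^T(r^{k+1}-r^k)_V\to0$. Hence $\langle p^{k+1},(r^{k+1}-r^k)_V\rangle\to0$. Using (16), we obtain

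$$\eta_{k+1}=\sum_{i\in V_k}p^{k+1}_{\phi_k(i)}\tilde r_i^k+o(1)=\eta_k-\gamma_kv_k+o(1).\tag{17}$$

*Step 3: The mean converges.* Call a number $\eta$ *critical* if $\eta_k\to\eta$ and $v_k\to0$ along some subsequence. Along a further subsequence, $\pi_k$ equals a fixed $\pi$, with associated sets $U$ and $V$, and $p^k\to p$, $r^k\to r$. Then $p$ lies in the range of $B_V$, and $r_i=\eta$ on the support of $p$. Moreover, $r_U$ is determined by $\pi$ through (14), and $B^Tr=\lim_kB^Tr^k$.

Suppose that $(\eta',p',r')$ arises in the same way, with the same $\pi$ and with $p'$ having the same support as $p$. Then $B_V^T(r-r')_V=0$, so

$$\eta-\eta'=\langle p,(r-r')_V\rangle=0.$$

There are therefore only finitely many critical numbers.

If $\liminf\eta_k<\limsup\eta_k$, choose a noncritical $\eta$ strictly between them. For infinitely many $k$ we have $\eta_k\le\eta<\eta_{k+1}$. Along these $k$, (17) forces $\gamma_kv_k\to0$ and $\eta_{k+1}-\eta_k\to0$. This makes $\eta$ critical, a contradiction.

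So $\eta_k$ converges; call its limit $\tau_{j+1}$. By (16) and (17), $\tilde\eta_k\to\tau_{j+1}$, $\gamma_kv_k\to0$ and $v_k\to0$.

*Step 4: Completing the induction.* We have

$$\sum_{i\in V_k}p_i^k|\tilde r_i^k-\tilde\eta_k|\le\sqrt{v_k}\to0,\qquad\sum_{i\in V_k}p^{k+1}_{\phi_k(i)}|\tilde r_i^k-\tilde\eta_k|\le\sqrt{v_k}+\gamma_kv_k\to0.$$

The weights $p^k_{\pi_k(j+1)}$ and $p^{k+1}_{\pi_{k+1}(j+1)}$ are at least $1/q$. In view of (16), both limits in (14) hold for $l=j+1$. □

### Proof of Lemma 3.6

(i) Let $N=I\setminus J$. The point $(x,\mu)$ violates each relation of the linear system

$$\nabla f(\tilde x)+A^T\tilde\lambda=0,\qquad s_J(\tilde x)=0,\qquad\tilde\lambda_J\ge0,\qquad s_N(\tilde x)\ge0,\qquad\tilde\lambda_N=0$$

by at most $R(x,\mu)$. If the system is inconsistent, the least possible maximum violation is positive, because it is the attained value of a linear program. Since there are finitely many sets $J$, a small $\bar R$ rules this out.

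For a consistent linear system, Hoffman's theorem [27] bounds the distance to the solution set by a constant times the maximum violation. Take the largest of these constants over all $J$.

(ii) Drop the index $k$, and take $J$, $N$ and $(\tilde x,\tilde\lambda)$ as in (i). The weights $w_i=\mu_i/s_i$ satisfy $w_i\ge1$ on $J$ and $w_i<1$ on $N$. Put $u=x-\tilde x$ and $v=u+d$, and define

$$h_i=\tilde\lambda_i-\mu_i\quad(i\in J),\qquad h_i=w_i\,a_iu\quad(i\in N).$$

Then $\|h\|\le CR$ and $\|W^{-1}h\|\le CR$.

For $i\in J$ we have $a_iu=-s_i$. Hence $\lambda=WAd$ can be written as $\lambda-\tilde\lambda=WAv-h$. By (2), $Hv+A^T(\lambda-\tilde\lambda)=0$, so $Qv=A^Th$ with $Q=H+A^TWA$. Lemma 2.1 now gives

$$\|v\|=\|(Q^{-1}A^TW)W^{-1}h\|\le CR,\qquad\|WAv\|=\|(WAQ^{-1})A^Th\|\le CR.$$

The claim follows from $d=v-u$ and $\lambda-\mu=WAv-h+(\tilde\lambda-\mu)$. □

### Proof of Proposition 3.9

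Let $k$ be large, so that $\mu^k=\mu^0$. Write $s^*=s(x^*)$ and $\hat s=s(\hat x)$. Partition $I$ into

$$I_+=\{i:\lambda_i^*>0\},\qquad I_-=\{i:s_i^*>0\},\qquad I_0=\{i:\lambda_i^*=s_i^*=0\}.$$

By (7) and $\inf t^k>0$, the slacks in $I_+$ decrease at least geometrically, whereas $s_i^{k+1}/s_i^k\to1$ for $i\notin I_+$. Hence

$$\sum_k\|s^k_{I_+}\|/s_i^k<\infty\qquad(i\notin I_+).\tag{18}$$

By (1), $\langle\hat\lambda,s^k\rangle=\langle\lambda^*,s^k\rangle\le C\|s^k_{I_+}\|$. With (18), this forces $\hat\lambda_i=0$ for $i\notin I_+$, which is the first implication. By (1) again, $\hat s_{I_+}=0$. It remains to show that $\hat s_{I_0}=0$.

*Step 1: $\sum_k\|\lambda^k_{I_0}\|^2<\infty$.* Let $y^k=x^k+d^k$. Since $\nabla f(y^k)=-A^T\lambda^k$,

$$\langle y^k-x^*,H(y^k-x^*)\rangle=\sum_i\big(s_i(y^k)-s_i^*\big)(\lambda_i^k-\lambda_i^*).$$

Each term on the right is $O(\|d^k\|)$. For $i\in I_-$ this holds because $\lambda_i^*=0$ and, by (2), $\lambda_i^k=O(\|d^k\|)$. For the other indices it follows from

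$$s_i^*=0,\qquad|s_i(y^k)|\le Cs_i^k,\qquad|\lambda_i^k-\lambda_i^*|\le|\lambda_i^k|,\qquad s_i^k|\lambda_i^k|=\mu_i^0|a_id^k|.$$

Since $\sum\|d^k\|<\infty$, we conclude that $\sum\|H(y^k-x^*)\|^2<\infty$, and hence that $\sum\|H(x^k-x^*)\|^2<\infty$.

With $Q_k=H+A^TW_kA$, (6) gives

$$\lambda^k=W_kA\,(Q_k^{-1}A^TW_k)\,W_k^{-1}\lambda^*-(W_kAQ_k^{-1})\,H(x^k-x^*).$$

By Lemma 2.1,

$$|\lambda_i^k|\le C\|s^k_{I_+}\|/s_i^k+\chi\|H(x^k-x^*)\|.$$

Together with (18), this proves Step 1.

*Step 2: $\hat s_{I_0}=0$.* By (1),

$$\langle\hat s-s^*,\lambda^k\rangle=\langle\hat x-x^*,\nabla f(y^k)\rangle=\langle\hat x-x^*,\nabla f(x^*)\rangle=\langle\hat s-s^*,\lambda^*\rangle=0.$$

Therefore

$$\sum_{i\in I_0}\hat s_i\lambda_i^k=-\sum_{i\in I_-}(\hat s_i-s_i^*)\lambda_i^k=O(\|d^k\|).$$

Consider $\Phi_k=\sum_{i\in I_0}\mu_i^0\hat s_i\log s_i^k$, a logarithmic potential of the kind customary for replicator equations [26]. Since $\lambda_{I_0}^k\to0$, (7) gives

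$$\Phi_{k+1}-\Phi_k=-t^k\sum_{i\in I_0}\hat s_i\lambda_i^k+O(\|\lambda^k_{I_0}\|^2).$$

The right side is absolutely summable, so $\{\Phi_k\}$ is bounded. But $s_i^k\to0$ and $\hat s_i\ge0$ for every $i\in I_0$. Hence $\hat s_{I_0}=0$. □
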